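\documentclass[a4paper,11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,enumerate,geometry}
\usepackage[round]{natbib}

\def\Ex{\mathbf E}
\def\Pb{\mathbf P}
\def\KL{{\rm KL}}
\def\calT{\mathcal T}
\def\calX{\mathcal X}
\def\hat{\widehat}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}
\newtheorem{hypothesis}{Hypothesis}
\renewcommand{\thehypothesis}{\Alph{hypothesis}}

\title{The Polynomial-Time Rate of Sparse Kullback-Leibler Aggregation under the Dense versus Random Conjecture}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider the estimation of a density from $n$ independent observations, the benchmark being the best mixture of at most $D$ out of $K$ known densities. Put $\rho=(D\log K)/n$. For $n\le K$, exhaustive search has excess Kullback-Leibler risk $O(\rho)$ for every dictionary, whereas tractable methods are known to attain this rate only under conditions on the dictionary. We show that, under the Dense versus Random conjecture on sparse random graphs, the best guarantee in terms of $\rho\le1$ that is available in polynomial time is of order $\sqrt\rho$. More precisely, for every fixed order of magnitude of $\rho$, however small, each polynomial-time estimator has risk at least $c\sqrt\rho$ on arbitrarily large well-specified instances. The constant $c$ is absolute and the estimator may return any density. A one-pass recursion satisfies a sharp oracle inequality with the matching remainder, for every dictionary. Under the same conjecture, the rate $\rho$ is out of reach even for components bounded between $1/2$ and $3/2$. Under a second hardness hypothesis, which we introduce and support by a low-degree calculation, the bound $c\sqrt\rho$ extends to $D=n^{a+o(1)}$, $1/3<a<1$, with quasi-polynomial $K$.
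\end{abstract}

\section{Introduction}

Let $X_1,\dots,X_n$ be independent observations with an unknown density $f^*$ on a measure space $\calX$, and let $f_1,\dots,f_K$, $K\ge2$, be a dictionary of known densities. For a probability vector $\pi$ we write $f_\pi=\sum_j\pi_jf_j$, and we call $f_\pi$ a $D$-sparse mixture if $\|\pi\|_0\le D$. The problem of $D$-sparse aggregation is to find an estimator $\hat f$ with a small excess risk
\[
\Ex[\KL(f^*\|\hat f)]-\inf_{\|\pi\|_0\le D}\KL(f^*\|f_\pi).
\]
The natural unit for this risk is
\[
\rho=\frac{D\log K}{n}.
\]
If computation is free and $n\le K$, an excess risk of order $\rho$ is attainable for every dictionary, by a procedure that visits all supports of size $D$. \citet{DS} proved that the maximum likelihood estimator over the simplex, which is a convex program, attains the same rate. They need two conditions. The components must be bounded from above and from below, and their Gram matrix must satisfy a compatibility condition.

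These conditions play no role in the statistical problem, and they fail for dictionaries that contain localized or redundant components. This leaves a basic question: what is the best rate that a tractable method can guarantee for an arbitrary dictionary? Since an aggregate need not be sparse, and need not even be a mixture, the NP-hardness of finding sparse solutions does not answer it.

Our results are as follows.
\begin{enumerate}[(a)]
\item Under the Dense versus Random conjecture, no polynomial-time estimator can guarantee a risk below $c\sqrt\rho$, even if $f^*$ is exactly a $D$-sparse mixture. This holds at every fixed order of magnitude of $\rho\le1$, with $n\to\infty$ and $K$ polynomial in $n$. It is the main result of the paper.
\item The bound is tight up to an absolute constant. A one-pass estimator without tuning parameters has excess risk at most $3\sqrt\rho+2\rho$ for all dictionaries, all $f^*$ and all $D$.
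\item Under the same conjecture, no tractable method attains the rate $\rho$ for all bounded dictionaries, and the optimal sparsity of a tractable $\varepsilon$-approximation to a known $D$-sparse mixture is of order $D/\varepsilon^2$. Under a second, new hypothesis, the bound in (a) holds when $\rho$ is polynomially small, as long as $D\ge n^{1/3+\eta}$ for some $\eta>0$.
\end{enumerate}

\subsection{Related work}

The progressive mixture rule \citep{Catoni,Yang} has excess risk at most $(\log H)/(n+1)$ with respect to any family of $H$ densities. Every $D$-sparse $\pi$ satisfies $\pi\le(1+D/n)\pi'$ for a $D$-sparse probability vector $\pi'$ whose entries are multiples of $1/(n+D)$. There are at most $(K(n+D+1))^D$ such vectors. Applying the rule to them gives an estimator $\tilde f$ with
\begin{equation}\label{eq:fast}
\Ex[\KL(f^*\|\tilde f)]\le\inf_{\|\pi\|_0\le D}\KL(f^*\|f_\pi)+5\rho\qquad\text{whenever } n\le K .
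\end{equation}
See \citet{RT} for sparse aggregation in regression, and \citet{CLMQZ} for optimal rates of model-selection and convex aggregation of unbounded densities. On the tractable side, \citet{SPADES} treat the $L_2$ loss under coherence conditions. For the Kullback-Leibler loss, the reference point is the following result.

\begin{theorem}[\citealp{DS}]\label{th:DS}
Suppose that all the $f_j$ take values in a compact subinterval of $(0,\infty)$. Let $\bar\kappa$ be the smallest compatibility constant of their Gram matrix over supports of size at most $D$. The maximum likelihood estimator has excess risk at most $C\rho/\bar\kappa$, where $C$ depends only on the interval.
\end{theorem}

Computational lower bounds for sparse prediction have mostly concerned regression. \citet{ZWJ14} showed that the dependence on the restricted eigenvalue is unavoidable for estimators that must return a sparse vector; see also \citet{GVV}. \citet{ZWJ17} treated coordinate-separable M-estimators. For unrestricted output, \citet{BDT} and \citet{KKMR} gave evidence of a quadratic gap in the sparsity, starting from sparse principal component analysis with a negative spike. The closest work on mixtures is that of \citet{BSZ}. They approximate a known $D$-sparse mixture within $\varepsilon$ in $L_1$ using $O(D/\varepsilon^3)$ components. They also conjecture that $D/\varepsilon^2$ is optimal up to logarithms, and rule out $o(D/\varepsilon^2)$ if a planted set cover problem is hard. That bound restricts the size of the output, so it does not apply to general estimators. We know of no earlier matching bounds for the risk of polynomial-time sparse aggregation of densities.

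We use several existing ideas. Average-case reductions for statistical problems were developed by \citet{BR}. That an unrestricted learner can be used to refute random instances is the method of \citet{DLS}. \citet{ABW} used a small dense part of a random graph as a trapdoor. Our upper bound is a small modification of the analysis of Soft-Bayes by \citet{OLL}. The new ingredient is the conversion of a graph into a dictionary in Section~\ref{ssec:graph}.

\subsection{Additional notation}\label{ssec:notation}

We write $[K]=\{1,\dots,K\}$, and $d_H$ is the Hamming distance. In the lower bounds $\calX$ is finite. A \emph{polynomial-time estimator} is a randomized algorithm that receives the dictionary as a table of rational numbers, the sample and $D$, and returns a probability distribution on $\calX$ in time polynomial in the length of its input. As usual, we ignore the exponentially small errors made when elementary distributions are sampled with finitely many bits.

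Let $G(N,p)$ be the Erd\H os-R\'enyi graph and put $k=\lfloor N^{1/3}\rfloor$. A graph on $[N]$ is \emph{$d$-dense} if some $k$ of its vertices span at least $dk$ edges. A randomized test \emph{separates} a class of inputs from a random input if, as $N\to\infty$, it accepts with probability tending to one uniformly over the class, and accepts the random input with probability tending to zero.

\begin{hypothesis}\label{hyp:A}
For every rational $\alpha\in(0,1/2)$ and every integer $d$, no polynomial-time test separates the $d$-dense graphs from $G(N,N^{\alpha-1})$.
\end{hypothesis}

This is a weak form of the Dense versus Random conjecture, which arose from \citet{BCCFV} and was formulated by \citet{CDK}; see Conjecture~1.4 in \citet{CDM}. That conjecture asserts hardness for every $k\le\sqrt N$, even when the hidden subgraph has average degree $k^\beta$ with $\beta<\alpha$. We need only a constant average degree. The conjecture is supported by sum-of-squares lower bounds \citep{JPRX} and low-degree lower bounds \citep{DMW}.

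\subsection{Agenda}

Section~\ref{sec:main} contains the two matching bounds. Section~\ref{sec:disc} treats larger samples, bounded dictionaries and sparse approximation, and Section~\ref{sec:conc} lists what remains open. The upper bounds are proved in Section~\ref{sec:up} and the lower bounds in Section~\ref{sec:low}.

\section{Oracle inequality and computational lower bound}\label{sec:main}

We first describe the estimator. For $\lambda>0$, start from the uniform vector $w_1$ and set
\begin{equation}\label{eq:rec}
p_t^\lambda=f_{w_t},\qquad w_{t+1,j}=\frac{w_{t,j}}{1+\lambda}\Big(1+\lambda\,\frac{f_j(X_t)}{p_t^\lambda(X_t)}\Big).
\end{equation}
Run this recursion for $\lambda_i=2^{-i}\{(\log K)/(n+1)\}^{1/2}$, $i=0,\dots,\lceil\log_4K\rceil$. Let $q_t$ be the average of the $p_t^{\lambda_i}$ with weights proportional to $\prod_{u<t}p_u^{\lambda_i}(X_u)$, and put
\[
\hat f^{\rm SB}=\frac1{n+1}\sum_{t=1}^{n+1}q_t .
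\]
An observation at which all components vanish triggers no update. Computing the weights of $\hat f^{\rm SB}$ takes $O(nK\log K)$ arithmetic operations.

\begin{theorem}\label{th:upper}
For every dictionary and every density $f^*$,
\[
\Ex[\KL(f^*\|\hat f^{\rm SB})]\le\inf_\pi\bigg\{\KL(f^*\|f_\pi)+3\Big(\frac{\|\pi\|_0\log K}{n}\Big)^{1/2}+\frac{2\|\pi\|_0\log K}{n}\bigg\}.
\]
\end{theorem}

This inequality needs neither boundedness nor compatibility, but its remainder is the square root of that in \eqref{eq:fast}. The next theorem shows that this loss cannot be avoided.

\begin{theorem}\label{th:lower}
Assume Hypothesis~\ref{hyp:A} and let $c=4\cdot10^{-5}$. Let $\hat f$ be a polynomial-time estimator and let $x\in(0,1]$. There are triples $(n,K,D)$ with $n$ arbitrarily large,
\[
n\le K\le n^9\qquad\text{and}\qquad x/64\le\rho\le x,
\]
and for each of them a dictionary of size $K$ and a $D$-sparse mixture $f^*$, such that
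\begin{equation}\label{eq:lower}
\Pb\big(\|\hat f-f^*\|_1^2\ge4c\sqrt\rho\,\big)\ge\frac12,\qquad \Ex[\KL(f^*\|\hat f)]\ge c\,\Big(\frac{D\log K}n\Big)^{1/2}.
\end{equation}
\end{theorem}

On the same instances the estimator in \eqref{eq:fast} has risk at most $5\rho$, so for small $x$ the obstruction is purely computational. The estimator $\hat f$ knows $D$, and its output is unrestricted. Since the bound holds in $L_1$, it holds for the squared Hellinger distance as well, and it is not caused by the sensitivity of the logarithm near zero.

The two theorems can be read in terms of sample size. In the regime $n\le K$, exhaustive search reaches a Kullback-Leibler risk $\varepsilon$ with $O(D\log K/\varepsilon)$ observations. In polynomial time $O(D\log K/\varepsilon^2)$ observations suffice. Under Hypothesis~\ref{hyp:A}, for every small fixed $\varepsilon$, an absolute constant times $D\log K/\varepsilon^2$ observations do not suffice. For an $L_1$ error $\varepsilon$, the two sample sizes become $D\log K/\varepsilon^2$ and $D\log K/\varepsilon^4$.

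Here is the idea of the proof. The target is the uniform distribution perturbed by $M$ hidden signs of size $1/(2Q)$, and the signs are cut into blocks. Each edge of the input graph writes one block as a sum of two vectors with entries of order $Q$, and hands one vector to each endpoint. A component of the dictionary collects several vectors held by a single vertex. If the graph is random, the dictionary carries no information about the signs, and $n=MQ^2$ observations leave a risk of order $Q^{-2}$. If a few vertices span many edges, they jointly hold both halves of almost every block, so the target is a sparse mixture. Hiding a unit shift in noise of size $Q$ costs about $Q^{-2}$ nats per sign. This leads to $D\log K\asymp M/Q^2$, that is, to $\rho\asymp Q^{-4}$.

\section{Discussion of the hypothesis and extensions}\label{sec:disc}

\subsection{Larger samples}

In Theorem~\ref{th:lower}, $\rho$ is arbitrarily small but does not tend to zero with $n$. The reason is that an edge carries only $O(\log N)$ signs in our construction. To reach polynomially small $\rho$ we start from a different problem.

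A \emph{crossword} of size $N$ over an alphabet $\Sigma$ consists of $2N$ lists, one for each row and each column of an $N\times N$ grid. Each list has $A=\lceil\exp(\log^2N)\rceil$ words from $\Sigma^N$. The crossword is \emph{solvable} if the grid can be filled so that every row and every column belongs to its list. It is \emph{random} if all words are independent and uniform.

\begin{hypothesis}\label{hyp:B}
For every sequence of alphabets with $2\le|\Sigma|\le N^2$, no test running in time $A^{O(1)}$ separates the solvable crosswords from the random one.
\end{hypothesis}

\begin{theorem}\label{th:poly}
Assume Hypothesis~\ref{hyp:B}. For every rational $a\in(1/3,1)$ and every polynomial-time estimator, \eqref{eq:lower} holds along a sequence of dictionaries and $D$-sparse mixtures with $n\to\infty$, $D=n^{a+o(1)}$ and $n\le K\le\exp(19\log^2n)$.
\end{theorem}

For $a$ close to $1/3$, the tractable rate is thus close to $n^{-1/3}$, while \eqref{eq:fast} is close to $n^{-2/3}$. Unlike Hypothesis~\ref{hyp:A}, Hypothesis~\ref{hyp:B} is not an established conjecture, and we do not know how to derive it from one. It is in the spirit of the hypotheses on random conjunctions of \citet{Feige} and \citet{AAMMW}. We can offer the usual low-degree evidence for it. Let $\Pb_0$ be the law of the random crossword. Under $\Pb_1$, a grid is filled uniformly at random, and each of its $2N$ lines replaces a uniformly chosen word of the corresponding random list.

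\begin{proposition}\label{prop:ld}
Let $2\le|\Sigma|\le N^2$ and let $N$ be large. If $F$ is a sum of functions each depending on at most $\log N$ words, then
\[
(\Ex_1F-\Ex_0F)^2\le(8N^2/A)\,{\bf Var}_0(F).
\]
\end{proposition}

\subsection{Bounded dictionaries and regression}

The dictionaries behind Theorem~\ref{th:lower} have components with small supports. Boundedness alone, however, does not restore the fast rate.

\begin{proposition}\label{prop:bounded}
Assume Hypothesis~\ref{hyp:A} and let $C>0$ be arbitrary.
\begin{enumerate}[(i)]
\item For every polynomial-time estimator there are arbitrarily large instances with $n\le K$ in which $1/2\le f_j\le3/2$ for all $j$, the density $f^*$ is a $D$-sparse mixture, and $\Ex[\KL(f^*\|\hat f)]\ge C\rho$.
\item Let $Y=\mathbf X\theta+2\xi$ with $\xi$ standard Gaussian. For every polynomial-time predictor $\hat m(\mathbf X,Y)$ there are arbitrarily large matrices $\mathbf X$, having $K$ columns of Euclidean norm at most $B$, and vectors $\theta\in\{0,1\}^K$ with at most $D$ ones, such that with probability at least $1/2$,
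\[
\|\hat m-\mathbf X\theta\|_2^2\ge\max\Big\{\tfrac1{300}\,DB\sqrt{\log K},\ CD\log K\Big\}.
\]
\end{enumerate}
\end{proposition}

By (i), under Hypothesis~\ref{hyp:A} no tractable estimator satisfies Theorem~\ref{th:DS} with the factor $1/\bar\kappa$ removed. The first term in (ii) is the slow rate of the Lasso. Up to an absolute constant it therefore cannot be improved by any tractable predictor, even on instances where subset selection is better by an arbitrarily large factor.

\subsection{Sparse approximation of a known mixture}

Suppose now that $\calX$ is finite, that $f^*$ is given exactly, and that it is known to be a $D$-sparse mixture. The task is to find a sparse $\hat\pi$ with $\|f_{\hat\pi}-f^*\|_1\le\varepsilon$.

\begin{proposition}\label{prop:approx}
Let $0<\varepsilon\le1/80$ be rational. A greedy algorithm solves this task in polynomial time with $\|\hat\pi\|_0\le64D/\varepsilon^2$. Under Hypothesis~\ref{hyp:A}, no polynomial-time algorithm solves it with probability at least $1/2$ and $\|\hat\pi\|_0\le c'D/\varepsilon^2$ on all instances, where $c'>0$ is an absolute constant.
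\end{proposition}

Conditionally on Hypothesis~\ref{hyp:A}, this confirms the trade-off conjectured by \citet{BSZ}, with no logarithmic factor.

\section{Conclusion}\label{sec:conc}

Under the Dense versus Random conjecture, an aggregate cannot be tractable, valid for all dictionaries and accurate at the rate $\rho$ all at once. If the first two properties are kept, the best guarantee in terms of $\rho\le1$ is of order $\sqrt\rho$, and one pass over the data attains it.

Our lower bounds do not cover all triples $(n,K,D)$. Some restriction is necessary, because exhaustive search is polynomial when $D$ is bounded. We have not treated $D\le n^{1/3}$, and for polynomially small $\rho$ we rely on a new hypothesis. Deriving Theorem~\ref{th:poly} from a standard conjecture would be of interest. So would the exact dependence of the tractable rate on $\bar\kappa$.

\section{Proofs of the upper bounds}\label{sec:up}

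\subsection{Proof of Theorem \ref{th:upper}}

We follow \citet{OLL}. Their bound involves the number of components that are largest at some observation; here the support of $\pi$ takes its place.

Fix $\pi$ with support $J$, $|J|=D$, and $\KL(f^*\|f_\pi)<\infty$. Let $T=n+1$ and let $X_T$ be an additional observation. Almost surely $f_\pi(X_t)>0$ for all $t$. For a fixed $\lambda$, put $r_{t,j}=f_j(X_t)/p_t^\lambda(X_t)$ and $a_{t,j}=\log(1+\lambda r_{t,j})\ge0$. The $w_t$ are probability vectors, so $w_{T+1,j}\le1$, and \eqref{eq:rec} gives
\begin{equation}\label{eq:tele}
\sum_{t=1}^Ta_{t,j}\le\log K+T\lambda\qquad\text{for all }j.
\end{equation}
Let $\bar r_t=\sum_j\pi_jr_{t,j}$ and $R_t=\max_{j\in J}r_{t,j}$. From $\log z\le z-1$ and $z/(1+z)\le\log(1+z)$ we obtain
\[
\log\bar r_t\le\frac{\bar r_t}{1+\lambda R_t}-1+\log(1+\lambda R_t)\le\frac1\lambda\sum_{j\in J}\pi_ja_{t,j}-1+\sum_{j\in J}a_{t,j}.
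\]
Summing over $t$ and using \eqref{eq:tele},
\[
\sum_{t=1}^T\log\frac{f_\pi(X_t)}{p_t^\lambda(X_t)}\le\frac{\log K}\lambda+DT\lambda+D\log K .
\]
Take $\lambda=\lambda_i$ with $\sqrt D\le2^i<2\sqrt D$. The product $\prod_tq_t(X_t)$ is the mean of the products $\prod_tp_t^{\lambda_i}(X_t)$ over at most $K$ values of $i$. Hence
\[
\sum_{t=1}^T\log\frac{f_\pi(X_t)}{q_t(X_t)}\le3\sqrt{DT\log K}+(D+1)\log K .
\]
Since $q_t$ depends only on $X_1,\dots,X_{t-1}$, the $t$-th summand has expectation $\Ex[\KL(f^*\|q_t)]-\KL(f^*\|f_\pi)$. Divide by $T$ and use the convexity of $\KL(f^*\|\cdot)$. \qed

If all unnormalized weights are stored with relative precision $T^{-2}$, then $\log K$ is replaced by $\log K+O(1/T)$ above. At the cost of the numerical constants, $\hat f^{\rm SB}$ is thus a polynomial-time estimator in the sense of Section~\ref{ssec:notation}.

\subsection{Proof of the first claim of Proposition \ref{prop:approx}}

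We apply the greedy scheme of \citet{LB} to the triangular discrimination. Write $f^*=f_\pi$ with $\|\pi\|_0\le D$. Discard the components that put mass on $\{f^*=0\}$; none of them is in the support of $\pi$. For a mixture $f$ of the remaining ones, let $u=f/f^*$, $u_j=f_j/f^*$ and
\[
\Phi(f)=\int\psi(u)f^*,\qquad\psi(u)=\frac{(u-1)^2}{u+1},\qquad\psi''(u)=\frac8{(1+u)^3}.
\]
For $\eta\le1/2$, Taylor's formula yields
\[
\Phi\big((1-\eta)f+\eta f_j\big)\le\Phi(f)+\eta\int\psi'(u)(f_j-f)+4\eta^2\int\frac{u_j^2+u^2}{(1+u/2)^3}\,f^* .
\]
Average over $j$ with weights $\pi_j$. By convexity the linear term becomes at most $-\eta\Phi(f)$. Moreover $u^2\le(1+u/2)^3$, and $\sum_j\pi_j\int u_j^2f^*\le D$ because $\pi_ju_j\le1$. For the best $j$, the new value of $\Phi$ is therefore at most $(1-\eta)\Phi(f)+8\eta^2D$.

Start from any remaining component, so that $\Phi_0\le2$, and use $\eta=2/(t+4)$ at step $t=0,1,\dots$. By induction $\Phi_t\le32D/(t+4)$. The $t$-th iterate has at most $t+1$ components, and $\|f-f^*\|_1^2\le2\Phi(f)$ by the Cauchy-Schwarz inequality. It remains to take $t=\lceil64D/\varepsilon^2\rceil-4$. \qed

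\section{Proofs of the lower bounds}\label{sec:low}

\subsection{Tiles and concealments}

Let $Q\ge2$ and $M$ be integers. A \emph{tile} is a pair $(S,z)$, where $S\subset[M]$ is nonempty and $z\in\{-Q,\dots,Q\}^M$ vanishes outside $S$. A list $\calT=(S_j,z_j)_{j\in[K]}$ of tiles \emph{$D$-represents} $s\in\{\pm1\}^M$ if there is a set $J\subset[K]$ with $|J|\le D$ such that
\begin{equation}\label{eq:rep}
\sum_{j\in J}\mathbf 1_{S_j}\equiv2,\qquad\sum_{j\in J}z_j=s .
\end{equation}
On $\calX=[M]\times\{\pm1\}$, with the counting measure, define the densities
\begin{equation}\label{eq:dens}
f_j(i,\sigma)=\frac{\mathbf 1_{S_j}(i)+\sigma z_{j,i}/Q}{2|S_j|},\qquad u_{s,\delta}(i,\sigma)=\frac{1+\sigma\delta s_i}{2M}\quad(0<\delta<1).
\end{equation}
Under \eqref{eq:rep}, the weights $\pi_j=|S_j|/(2M)$, $j\in J$, sum to one and give $f_\pi=u_{s,1/(2Q)}$.

For a real function $f$ on $\calX$, let $\hat s_i(f)$ be the sign of $f(i,1)-f(i,-1)$, with ${\rm sign}(0)=1$. Each wrong sign contributes at least $\delta/M$ to $\|f-u_{s,\delta}\|_1$. Thus
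\begin{equation}\label{eq:decode}
\|f-u_{s,\delta}\|_1\ge\delta\,d_H(\hat s(f),s)/M .
\end{equation}

Now consider a testing problem indexed by $N$, given by a random input and a class of structured inputs. Let $M,Q,D\le K$ be efficiently computable functions of $N$, with $M\ge N^{1/3}$. A \emph{concealment} is a randomized algorithm, running in time $K^{O(1)}$, that receives an input and a vector $s\in\{\pm1\}^M$ and either aborts or returns a list of $K$ tiles. For large $N$ and every $s$ it must have two properties.
\begin{enumerate}
\item[(C1)] For the random input, the law of the outcome is within total variation distance $1/N$ of a law on lists of tiles that does not depend on $s$.
\item[(C2)] For every structured input, with probability at least $3/4$, the algorithm aborts or returns a list that $D$-represents $s$.
\end{enumerate}

\begin{lemma}\label{lem:test}
Suppose that a concealment exists and that no test running in time $K^{O(1)}$ separates the structured inputs from the random one. Let $P_s$, $s\in\{\pm1\}^M$, be laws that can be sampled in time $K^{O(1)}$ and satisfy $\int(dP_s/dP_0)^2dP_0\le e^{M/4}$ for a common law $P_0$. Let $\hat s(\calT,Y)$ be a polynomial-time algorithm. Then, for infinitely many $N$, there are a vector $s$ and a list $\calT$ that $D$-represents it, such that
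\[
\Pb_{Y\sim P_s}\big(d_H(\hat s(\calT,Y),s)>M/10\big)\ge1/2 .
\]
\end{lemma}

\begin{proof}
Suppose that the conclusion fails for all large $N$. Define one round of a test as follows. Draw $s$ uniformly and run the concealment. If it aborts, accept. Otherwise draw $Y\sim P_s$ and accept if $d_H(\hat s(\calT,Y),s)\le M/10$. By (C2), a round accepts any structured input with probability at least $3/8$.

Consider the random input. By (C1), at a cost of $1/N$ in probability, we may assume that there is no abort and that $\calT$ is independent of $(s,Y)$. If $Y$ were drawn from $P_0$, then $\hat s$ would be independent of $s$. Hoeffding's inequality would then bound the probability of acceptance by $e^{-0.32M}$. By a change of measure and the Cauchy-Schwarz inequality, the actual probability is at most $(e^{M/4}e^{-0.32M})^{1/2}\le e^{-M/30}$.

Run $\lceil\log N\rceil$ rounds on the same input with fresh randomness, and accept if any of them does. A structured input is accepted with probability at least $1-(5/8)^{\log N}$. The random input is accepted with probability at most $\lceil\log N\rceil(1/N+e^{-M/30})\to0$. This is a contradiction.
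\end{proof}

\begin{lemma}\label{lem:risk}
Suppose that a concealment exists, that no test running in time $K^{O(1)}$ separates the structured inputs from the random one, and that $D\log K\le180M/Q^2$. Put $n=MQ^2$. Then, for every polynomial-time estimator and infinitely many $N$, there are a dictionary of size $K$ and a $D$-sparse mixture for which \eqref{eq:lower} holds.
\end{lemma}

\begin{proof}
Let $\delta=1/(2Q)$. Let $P_s$ be the law of $n$ observations from $u_{s,\delta}$ and let $P_0$ be uniform on $\calX^n$. Then
\[
\int(dP_s/dP_0)^2dP_0=(1+\delta^2)^n\le e^{M/4}.
\]
Apply Lemma~\ref{lem:test} to $\hat s(\hat f)$, where $\hat f$ is run on the dictionary \eqref{eq:dens}. We obtain a $D$-sparse mixture $f^*=u_{s,\delta}$ such that, by \eqref{eq:decode}, $\|\hat f-f^*\|_1^2\ge1/(400Q^2)$ with probability at least $1/2$. Since $\rho\le180/Q^4$, this threshold is at least $4c\sqrt\rho$. The bound in expectation follows from Pinsker's inequality $\KL(f^*\|\hat f)\ge\frac12\|\hat f-f^*\|_1^2$.
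\end{proof}

\subsection{Splitting a block of signs}

Let $h(i)=(Q-|i|)_+$ for $i\in\mathbb Z$. Let $\Omega$ be a set with a map ${\rm val}:\Omega\to\mathbb Z$ that takes each value $i$ exactly $h(i)^2$ times. Then
\begin{equation}\label{eq:tent}
Z:=|\Omega|=\frac{Q(2Q^2+1)}3\le Q^3,\qquad\sum_i\big(h(i)-h(i-1)\big)^2=2Q .
\end{equation}
We extend ${\rm val}$ to $\Omega^b$ coordinatewise. The exponent $b/Q^2$ in the next lemma is what makes Theorem~\ref{th:lower} tight. Uniformly distributed values would give only $b/Q$.

\begin{lemma}\label{lem:match}
For every $b\ge1$ there is an integer $W$, with $\frac12Z^be^{-4b/Q^2}\le W\le Z^b$, having the following property. For every $s\in\{\pm1\}^b$ one can construct, in time polynomial in $Z^b$, two injections $\phi_s^0,\phi_s^1:[W]\to\Omega^b$ such that
\[
{\rm val}(\phi_s^0(j))+{\rm val}(\phi_s^1(j))=s\qquad\text{for all }j\in[W].
\]
\end{lemma}

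\begin{proof}
The value $p\in\mathbb Z^b$ is taken $w(p)=\prod_ih(p_i)^2$ times. For each $p$, pair $\min\{w(p),w(s-p)\}$ elements of value $p$ in one copy of $\Omega^b$ with as many elements of value $s-p$ in a second copy. The total number of pairs is $W=\sum_p\min\{w(p),w(s-p)\}$. It does not depend on $s$, since $h$ is even. By \eqref{eq:tent}, $\sum_ih(i)h(i-1)=Z-Q$. The Cauchy-Schwarz inequality gives
\[
(Z-Q)^{2b}=\Big(\sum_p\sqrt{w(p)w(s-p)}\Big)^2\le W\sum_p\max\{w(p),w(s-p)\}\le2WZ^b .
\]
Finally, $Z/(Z-Q)=1+3/(2Q^2-2)\le e^{2/Q^2}$ for $Q\ge2$.
\end{proof}

\subsection{From a graph to a dictionary}\label{ssec:graph}

Recall that $k=\lfloor N^{1/3}\rfloor$. Fix $Q\ge2$ and set
\begin{equation}\label{eq:par}
b=\Big\lfloor\frac{\log N}{6\log Q}\Big\rfloor,\quad g=Q^2\lceil\log Q\rceil,\quad L=kg,\quad M=Lb,\quad K=N^3,\quad D=5k .
\end{equation}
For large $N$ we have $6b\log Q\le\log N\le12b\log Q$. Also $\log Q\le\lceil\log Q\rceil\le2\log Q$. Therefore
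\begin{equation}\label{eq:count}
45M/Q^2\le D\log K\le180M/Q^2 .
\end{equation}

\begin{proposition}\label{prop:conceal}
Let $\alpha$ be rational with $0<\alpha<1/(6Q^2\log Q)$, and let $d\ge g\log(4g)$. There is a concealment with parameters \eqref{eq:par} for which the random input is $G(N,N^{\alpha-1})$ and the structured inputs are the $d$-dense graphs.
\end{proposition}

\begin{proof}
Put $\Delta=N^\alpha$ and $\Lambda=e^{5b/Q^2}$. The choice of $\alpha$ ensures that $100\Delta\le e^{b/Q^2}$ for large $N$. Take $W$ from Lemma~\ref{lem:match} and let
\[
\tau=\lceil2N\Delta/(LW)\rceil,\qquad m=L\tau W .
\]
Since $W\le Q^{3b}\le\sqrt N$, we have $LW\le N$ for large $N$, and so $2N\Delta\le m\le3N\Delta$. Identify $[M]$ with $[L]\times[b]$, and write $s=(s_1,\dots,s_L)$ with blocks $s_\ell\in\{\pm1\}^b$. Let $G$ be the input graph.

\medskip\noindent\emph{Step 1: a list of pairs.} Define $\mu$ by $1-e^{-2\mu}=\Delta/N$, so that $\mu\le\Delta/N$. Suppose that the ordered pairs in $[N]^2$ receive independent Poisson$(\mu)$ multiplicities. Forgetting loops, orientations and multiplicities then yields $G(N,\Delta/N)$. Draw the multiplicities from their conditional law given that this graph equals $G$. This is done independently for each unordered pair and each loop. Abort if the multiplicities sum to more than $m$. Otherwise add independent uniform pairs until there are exactly $m$, and put all of them in a uniformly random order. Index the resulting list by $(\ell,t,j)\in[L]\times[\tau]\times[W]$.

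\medskip\noindent\emph{Step 2: slots and owners.} A \emph{slot} is an element $(\ell,t,\iota,\omega)$ of $[L]\times[\tau]\times\{0,1\}\times\Omega^b$. Its \emph{block} is $\ell$ and its \emph{value} is ${\rm val}(\omega)$. If the entry $(\ell,t,j)$ of the list is $(v_0,v_1)$, then for $\iota=0,1$ the vertex $v_\iota$ becomes the \emph{owner} of the slot $(\ell,t,\iota,\phi^\iota_{s_\ell}(j))$. These $2m$ slots are distinct. Every other slot receives an independent uniform owner in $[N]$. Abort if some vertex owns at least $\Lambda$ slots.

\medskip\noindent\emph{Step 3: tiles.} Consider every nonempty set of at most $g$ slots that have a common owner and distinct blocks. Such a set defines a tile: $S$ is the union of the sets $\{\ell\}\times[b]$ over its blocks, and on each of them $z$ equals the value of the corresponding slot. The number of tiles is at most
\[
N\Lambda^g=Ne^{5b\lceil\log Q\rceil}\le N\cdot N^{5/3}\le K .
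\]
List them in a fixed order of the sets of slots, and repeat the first tile until there are $K$. All three steps take time $N^{O(1)}$.

\medskip\noindent\emph{Verification of (C1).} Let $G\sim G(N,\Delta/N)$. The multiplicities are then independent Poisson variables. Their sum has mean at most $N\Delta$, so by Chebyshev's inequality Step~1 aborts with probability at most $1/(N\Delta)$. Conditionally on any value of the sum not exceeding $m$, the list consists of $m$ independent uniform pairs. In that case the owners of all slots are independent and uniform on $[N]$, \emph{whatever $s$ is}. The outcome of Steps 2 and 3 is a function of the owners alone, so its conditional law does not depend on $s$.

It remains to bound the probability of the second abort. The number of slots is $2mZ^b/W\le12N\Delta e^{4b/Q^2}\le N\Lambda/8$. A given vertex therefore owns at least $\Lambda$ slots with probability at most $(e/8)^\Lambda\le e^{-\Lambda}$. Since $\Lambda\ge N^\alpha$, the two aborts together have probability at most $1/(N\Delta)+Ne^{-\Lambda}\le1/N$ for large $N$. Thus (C1) holds, the reference law being that of the outcome given no abort.

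\medskip\noindent\emph{Verification of (C2).} Let $U$ be a set of $k$ vertices spanning at least $dk$ edges of $G$, and suppose that Step~1 does not abort. Before the list is ordered, mark one copy of each of $dk$ such edges. Call a block $\ell$ \emph{empty} if no marked entry has first index $\ell$. The order is uniformly random, so a given block is empty with probability at most
\[
(1-1/L)^{dk}\le e^{-d/g}\le1/(4g).
\]
The expected number of empty blocks is at most $k/4$. With probability at least $3/4$ there are at most $k$ of them. We show that in this case, unless Step~2 aborts, the list $D$-represents $s$.

Choose one entry in each block, and let it be a marked one if the block is not empty. Select the two slots of each chosen entry. Every block $\ell$ then has exactly two selected slots, and their values add up to $s_\ell$.

In a nonempty block the two owners are distinct vertices of $U$. Hence the slots that a vertex of $U$ receives from the nonempty blocks have distinct blocks, and they can be cut into groups of at most $g$, each of which is a tile. This takes at most $2L/g+k=3k$ tiles in total. Each selected slot of an empty block is a tile by itself, which adds at most $2k$ tiles. These at most $5k=D$ tiles satisfy \eqref{eq:rep}.
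\end{proof}

\subsection{Proof of Theorem \ref{th:lower}}

Take $Q=\lceil(180/x)^{1/4}\rceil$, the parameters \eqref{eq:par} and $n=MQ^2$. For large $N$ we have $N^{1/3}\le n\le N^3$, which gives $n\le K\le n^9$. By \eqref{eq:count}, $45/Q^4\le\rho\le180/Q^4$, and so $x/64\le\rho\le x$. Hypothesis~\ref{hyp:A}, Proposition~\ref{prop:conceal} and \eqref{eq:count} supply the assumptions of Lemma~\ref{lem:risk}, which gives \eqref{eq:lower}. \qed

\subsection{Proof of Proposition \ref{prop:bounded}}

We use the concealment of Proposition~\ref{prop:conceal}, with $Q$ large in terms of $C$.

(i) Take the uniform distribution on $\calX$ as the reference measure. Use the $K+1$ densities $f_0=1$ and $f_j(i,\sigma)=1+\sigma z_{j,i}/(2Q)$, all of which lie in $[1/2,3/2]$. Under \eqref{eq:rep}, put weight $1/D$ on each $j\in J$ and the remaining weight on $f_0$. This $(D+1)$-sparse mixture is the distribution $u_{s,\delta}$ with $\delta=1/(2QD)$.

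Let $n=MQ^2D^2$, so that $n\delta^2=M/4$, and $n\le K$ for large $N$. As in Lemma~\ref{lem:risk}, we find infinitely many instances on which the risk is at least $\delta^2/400=M/(1600n)$. By \eqref{eq:count}, $(D+1)\log(K+1)\le360M/Q^2$. The claim follows once $Q^2\ge1600\cdot360\,C$.

(ii) Let $\mathbf X$ have columns $z_1,\dots,z_K$. Under \eqref{eq:rep}, the vector $\theta=\mathbf 1_J$ satisfies $\mathbf X\theta=s$. For $P_s=\mathcal N(s,4I_M)$ and $P_0=\mathcal N(0,4I_M)$ we have $\int(dP_s/dP_0)^2dP_0=e^{M/4}$. Since $\|\hat m-s\|_2^2\ge d_H({\rm sign}(\hat m),s)$, Lemma~\ref{lem:test} gives instances on which $\|\hat m-\mathbf X\theta\|_2^2\ge M/10$ with probability at least $1/2$.

The columns have norm at most $B=Q\sqrt{gb}$, and $\log K\le36gb/Q^2$. Thus $DB\sqrt{\log K}\le30M$. Finally, $CD\log K\le M/10$ if $Q^2\ge1800\,C$. \qed

\subsection{Proof of the second claim of Proposition \ref{prop:approx}}

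Let $Q=\lfloor1/(40\varepsilon)\rfloor\ge2$ and $\delta=1/(2Q)$. Then $\varepsilon\le\delta/20$ and $1/\varepsilon\le80Q$. Use the parameters \eqref{eq:par} and put $D'=\lfloor c'D/\varepsilon^2\rfloor$. By \eqref{eq:count}, a small enough absolute constant $c'$ gives $3D'\log K\le M/10$.

Modify a round of the test of Lemma~\ref{lem:test} as follows. Unless the concealment aborts, run the algorithm on the dictionary \eqref{eq:dens} with target $u_{s,\delta}$. Accept if it returns a $D'$-sparse mixture within $\varepsilon$ of the target. A $d$-dense graph is accepted with probability at least $3/8$.

Suppose that the algorithm's output is accepted, and round its weights down to multiples of $1/K$. For large $N$ the resulting function is within $\varepsilon+D'/K\le\delta/10$ of $u_{s,\delta}$. By \eqref{eq:decode}, its sign vector is within Hamming distance $M/10$ of $s$. A given dictionary yields at most $K^{3D'}\le e^{M/10}$ such functions. By (C1), Hoeffding's inequality and the union bound, the random graph is accepted with probability at most $1/N+e^{0.1M-0.32M}$. Repeating the round $\lceil\log N\rceil$ times contradicts Hypothesis~\ref{hyp:A}. \qed

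\subsection{Proof of Theorem \ref{th:poly}}

Define $\gamma\in(0,1/2)$ by $1+4\gamma=1/a$. Let $Q=\lceil N^\gamma\rceil$, $\Sigma=\Omega$ and $r=Q^2\lceil\log A\rceil$. For large $N$ we have $|\Sigma|\le N^2$ and $r<N$. Keep the squares $(i,j)$ of the grid for which $j-i$ is congruent modulo $N$ to an element of $[r]$. Each line contains $r$ of them. Identify the kept squares with $[M]$, where $M=Nr$.

We construct a concealment with $D=2N$. Every word gives a tile whose support $S$ consists of the kept squares of its line. For a row word, $z$ equals the values of the letters on $S$. For a column word, $z$ equals $s$ minus the values of the letters on $S$. Letter values are at most $Q-1$ in absolute value, so these are tiles. If the crossword is solvable, the $2N$ tiles of a solution satisfy \eqref{eq:rep}.

It remains to hide $s$. For $\sigma=\pm1$, let $\mu_\sigma$ be the law of $\sigma-{\rm val}(\omega)$ for a uniform letter $\omega$, and let $\nu=(\mu_1+\mu_{-1})/2$. Replace each column tile by a group of $R=A^{16}$ tiles with the same support. The original occupies a uniformly random position in the group, and the others have independent entries of law $\nu$. The list now has $K=NA+NA^{17}$ tiles, and (C2) holds.

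By \eqref{eq:tent},
\[
\chi^2(\mu_\sigma\|\nu)=\sum_i\frac{(\mu_1(i)-\mu_{-1}(i))^2}{2(\mu_1(i)+\mu_{-1}(i))}\le\frac1Z\sum_i\big(h(i-1)-h(i+1)\big)^2\le\frac{8Q}Z\le\frac{12}{Q^2}.
\]
Fix $s$ and let the crossword be random. The likelihood ratio of an original column tile with respect to $\nu^{\otimes r}$ has second moment at most $e^{12r/Q^2}\le(eA)^{12}$. The likelihood ratio of a group with respect to $\nu^{\otimes rR}$ is an average of $R$ independent copies of this ratio, so its variance is at most $(eA)^{12}/R$. The $NA$ groups are independent of each other and of the row tiles, and the law of the row tiles does not involve $s$. The whole list is therefore at $\chi^2$-divergence at most
\[
\exp\big(NA(eA)^{12}/R\big)-1=O(N/A^3)
\]
from a law that does not depend on $s$. This proves (C1).

For large $N$ we have $\log K\le18\log A$, so $D\log K\le36M/Q^2$ and Lemma~\ref{lem:risk} applies. Here $n=NQ^4\lceil\log A\rceil=N^{1/a+o(1)}$. Thus $D=n^{a+o(1)}$ and $n\le K\le\exp(19\log^2n)$. \qed

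\subsection{Proof of Proposition \ref{prop:ld}}

For a set $E$ of squares, let $V(E)$ be the set of lines that meet $E$. Given a choice $y\in[A]^{V(E)}$ of one word for each of these lines, put
\[
\varphi_{E,y}=\prod_{e\in E}\Big(|\Sigma|\,\mathbf 1\{\text{the two chosen words through $e$ agree at $e$}\}-1\Big).
\]
Given the positions of the planted words, the density of $\Pb_1$ with respect to $\Pb_0$ is the product over all squares of $|\Sigma|$ times the indicator of agreement. Expanding this product and averaging over the positions,
\[
\frac{d\Pb_1}{d\Pb_0}=\sum_EA^{-|V(E)|}\sum_{y\in[A]^{V(E)}}\varphi_{E,y}.
\]
Under $\Pb_0$, the function $\varphi_{E,y}$ has mean zero in each letter on which it depends, the other letters being fixed. Distinct pairs $(E,y)$ involve distinct sets of letters. These functions are therefore orthogonal, with $\Ex_0\varphi_{E,y}^2=(|\Sigma|-1)^{|E|}$. For the same reason, those with $|V(E)|>\log N$ are orthogonal to $F$.

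A set of $v$ lines has at most $v^2/4$ crossings, and $|\Sigma|^{v/4}\le\sqrt A$ when $v\le\log N$. By the Cauchy-Schwarz inequality, $(\Ex_1F-\Ex_0F)^2$ is at most ${\bf Var}_0(F)$ times
\[
\sum_{\substack{E\ne\varnothing\\|V(E)|\le\log N}}\frac{(|\Sigma|-1)^{|E|}}{A^{|V(E)|}}\le\sum_{2\le v\le\log N}\Big(\frac{2N}A\Big)^v|\Sigma|^{v^2/4}\le\sum_{v\ge2}\Big(\frac{2N}{\sqrt A}\Big)^v\le\frac{8N^2}A .
\]
This is the claimed bound. \qed

\begin{thebibliography}{99}\small

\bibitem[Alon et~al.(2011)]{AAMMW} N.~Alon, S.~Arora, R.~Manokaran, D.~Moshkovitz and O.~Weinstein. Inapproximability of densest $\kappa$-subgraph from average case hardness. Manuscript, 2011.

\bibitem[Applebaum et~al.(2010)]{ABW} B.~Applebaum, B.~Barak and A.~Wigderson. Public-key cryptography from different assumptions. \emph{STOC}, 2010.

\bibitem[Berthet and Rigollet(2013)]{BR} Q.~Berthet and P.~Rigollet. Complexity theoretic lower bounds for sparse principal component detection. \emph{COLT}, 2013.

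\bibitem[Bhaskara et~al.(2010)]{BCCFV} A.~Bhaskara, M.~Charikar, E.~Chlamt\'a\v c, U.~Feige and A.~Vijayaraghavan. Detecting high log-densities: an $O(n^{1/4})$ approximation for densest $k$-subgraph. \emph{STOC}, 2010.

\bibitem[Bhaskara et~al.(2015)]{BSZ} A.~Bhaskara, A.~T. Suresh and M.~Zadimoghaddam. Sparse solutions to nonnegative linear systems and applications. arXiv:1501.01689, 2015.

\bibitem[Buhai et~al.(2024)]{BDT} R.-D. Buhai, J.~Ding and S.~Tiegel. Computational-statistical gaps for improper learning in sparse linear regression. arXiv:2402.14103, 2024.

\bibitem[Bunea et~al.(2010)]{SPADES} F.~Bunea, A.~B. Tsybakov, M.~H. Wegkamp and A.~Barbu. SPADES and mixture models. \emph{Ann. Statist.}, 38, 2010.

\bibitem[Catoni(1997)]{Catoni} O.~Catoni. The mixture approach to universal model selection. Technical report, \'Ecole Normale Sup\'erieure, 1997.

\bibitem[Chlamt\'a\v c et~al.(2012)]{CDK} E.~Chlamt\'a\v c, M.~Dinitz and R.~Krauthgamer. Everywhere-sparse spanners via dense subgraphs. \emph{FOCS}, 2012.

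\bibitem[Chlamt\'a\v c et~al.(2017)]{CDM} E.~Chlamt\'a\v c, M.~Dinitz and Y.~Makarychev. Minimizing the union: tight approximations for small set bipartite vertex expansion. \emph{SODA}, 2017. arXiv:1611.07866.

\bibitem[Compton et~al.(2026)]{CLMQZ} S.~Compton, G.~Lugosi, J.~Mourtada, J.~Qian and N.~Zhivotovskiy. Ratio covers of convex sets and optimal mixture density estimation. arXiv:2602.16142, 2026.

\bibitem[Dalalyan and Sebbar(2017)]{DS} A.~S. Dalalyan and M.~Sebbar. Optimal Kullback-Leibler aggregation in mixture density estimation by maximum likelihood. arXiv:1701.05009, 2017.

\bibitem[Daniely et~al.(2014)]{DLS} A.~Daniely, N.~Linial and S.~Shalev-Shwartz. From average case complexity to improper learning complexity. \emph{STOC}, 2014.

\bibitem[Dhawan et~al.(2023)]{DMW} A.~Dhawan, C.~Mao and A.~S. Wein. Detection of dense subhypergraphs by low-degree polynomials. arXiv:2304.08135, 2023.

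\bibitem[Feige(2002)]{Feige} U.~Feige. Relations between average case complexity and approximation complexity. \emph{STOC}, 2002.

\bibitem[Gupte et~al.(2024)]{GVV} A.~Gupte, N.~Vafa and V.~Vaikuntanathan. Sparse linear regression and lattice problems. arXiv:2402.14645, 2024.

\bibitem[Jones et~al.(2023)]{JPRX} C.~Jones, A.~Potechin, G.~Rajendran and J.~Xu. Sum-of-squares lower bounds for densest $k$-subgraph. arXiv:2303.17506, 2023.

\bibitem[Kelner et~al.(2024)]{KKMR} J.~Kelner, F.~Koehler, R.~Meka and D.~Rohatgi. Lasso with latents: efficient estimation, covariate rescaling, and computational-statistical gaps. \emph{COLT}, 2024.

\bibitem[Li and Barron(1999)]{LB} J.~Q. Li and A.~R. Barron. Mixture density estimation. \emph{NIPS}, 1999.

\bibitem[Orseau et~al.(2017)]{OLL} L.~Orseau, T.~Lattimore and S.~Legg. Soft-Bayes: Prod for mixtures of experts with log-loss. \emph{ALT}, 2017. arXiv:1901.02230.

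\bibitem[Rigollet and Tsybakov(2011)]{RT} P.~Rigollet and A.~B. Tsybakov. Exponential screening and optimal rates of sparse estimation. \emph{Ann. Statist.}, 39, 2011.

\bibitem[Yang(2000)]{Yang} Y.~Yang. Mixing strategies for density estimation. \emph{Ann. Statist.}, 28, 2000.

\bibitem[Zhang et~al.(2014)]{ZWJ14} Y.~Zhang, M.~J. Wainwright and M.~I. Jordan. Lower bounds on the performance of polynomial-time algorithms for sparse linear regression. \emph{COLT}, 2014.

\bibitem[Zhang et~al.(2017)]{ZWJ17} Y.~Zhang, M.~J. Wainwright and M.~I. Jordan. Optimal prediction for sparse linear models? Lower bounds for coordinate-separable M-estimators. \emph{Electron. J. Stat.}, 11, 2017.

\end{thebibliography}
\end{document}
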